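\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\Aut}{Aut}

\title{Global input-output identifiability and identifiable specializations for models with several delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a rational ODE model, one can compute the functions of the parameters that the input-output equations determine uniquely, and one can make the model locally input-output identifiable by specializing its parameters. With time delays, there are infinitely many unknowns to eliminate, and the available rank tests answer only local questions. We give an algorithm that computes the field of globally input-output identifiable functions and decides global observability for every retarded rational delay model over $\Q$ with finitely many constant delays, commensurate or not. Both properties are meant algebraically: a quantity must be a rational function of finitely many shifted derivatives of the inputs and outputs of the generic formal solution. We prove that every such model has a computable locally input-output identifiable specialization. For unknown delays, we describe exactly when two generic choices of parameters and delays give the same input-output equations, by means of a computable lattice and a computable finite group. Under a rank condition at a steady state, the recovery formulas apply to generic real solutions near that state. The main tool is an algorithm for subfield membership and fields of definition in rational difference fields with any number of commuting shifts.
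\end{abstract}

\section{Introduction}

\subsection{Motivation}
Transcription, incubation, maturation, and transport take time, and models of these processes contain terms such as $x(t-\tau)$. We consider models
\begin{equation}\label{eq:model}
\Sigma(\bar\alpha):=\begin{cases}
\bar x'=\bar f\big(\bar\alpha,(\bar x[v],\bar u[v])_{v\in\mathcal V}\big),\\
\bar y=\bar g\big(\bar\alpha,(\bar x[v],\bar u[v])_{v\in\mathcal V}\big),
\end{cases}
\qquad z[v](t):=z(t-v\cdot\bar\tau),
\end{equation}
with states $\bar x$, inputs $\bar u$, outputs $\bar y$, and parameters $\bar\alpha$. Here $\bar f,\bar g$ are rational functions over $\Q$, the set $\mathcal V\subset\N^r$ is finite, $r\geqslant1$, and the basic delays $\tau_1,\ldots,\tau_r$ are positive and linearly independent over $\Q$. Any finite list of constant delays can be written in this way. Commensurate delays correspond to $r=1$, while $r$ unrelated unknown delays require all $r$ shifts.

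Before fitting such a model to data, one wants to know which combinations of the parameters and delays have a unique value (global identifiability) and which have finitely many values (local identifiability). One then wants to remove the redundant ones without changing the form of the model.

\subsection{Input-output identifiability for delay models}
We use the algebraic notion that is standard for ODE models. Eliminating the states produces polynomial relations among the shifted derivatives of the inputs and outputs. A function of the parameters is \emph{input-output identifiable} (IO-identifiable) if these relations determine it. As usual in the algebraic theory of delay systems \cite{XMZM,ZXM,AW08}, the relations are those of the generic formal solution, in which the values $\bar x[v]$ are independent indeterminates.

This notion concerns recovery from finitely many samples of derivatives. It is different from recovery from a whole trajectory by arbitrary means, such as integration. Section~\ref{sec:real} explains the difference and connects the formal solution with real ones.

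\subsection{Prior work}
For rational ODE models, there are algorithms for global identifiability \cite{HOPY}, for all identifiable functions \cite{OPPSall}, and for all observable functions \cite{DPR}. Ovchinnikov, Pillay, Pogudin, and Scanlon \cite{OPPS} proved that every such model has a locally IO-identifiable specialization with the same input-output equations. They list delayed inputs among the cases that remain to be treated. All these results use the finite dimension of the state space, which bounds the number of derivatives that matter.

Identifiability of linear delay systems has been studied extensively, see, e.g., \cite{OBRD}. For nonlinear ones, modules of differentials over noncommutative rings give rank tests for observability \cite{XMZM} and identifiability \cite{ZXM}. Anguelova and Wennberg \cite{AW08,AW09} used them to obtain input-output equations and criteria for the identifiability of one or several delays. These tests are local: a rank cannot distinguish $\alpha$ from $\alpha^2$. For a global answer, one can eliminate the states on larger and larger finite sets of shifts, but one needs to know when to stop, and ranks do not tell this (Section~\ref{sec:stop}).

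Li, Ovchinnikov, Pogudin, and Scanlon \cite{LOPS} showed how to decide whether a differential-difference system with one shift has some nonzero consequence in a chosen set of unknowns. This does not describe all the consequences, and the authors note that their approach does not apply to two shifts. Indeed, with two shifts, solvability of difference equations in sequences is undecidable \cite{PSW}, as is reversibility of cellular automata \cite{Kari}. We know of no earlier complete algorithm for global IO-identifiability of nonlinear delay models, even for $r=1$.

\subsection{Contribution}
For every model~\eqref{eq:model} and every $r$, we
\begin{itemize}
\item compute all globally IO-identifiable functions and decide global observability in the algebraic sense (Theorem~\ref{thm:ident});
\item construct a locally IO-identifiable specialization, which extends the specialization theorem of \cite{OPPS} to delays in the states, inputs, and outputs (Theorem~\ref{thm:spec});
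\item compute the exact ambiguity, among generic values, that the input-output equations leave when the delays are also unknown (Theorem~\ref{thm:delays}).
\end{itemize}
The global statements rest on Theorem~\ref{thm:fields}, which makes subfields of rational difference fields effective for any number of shifts. In particular, it decides whether a shift-equivariant rational map on the lattice $\Z^r$ has a rational inverse, in contrast with \cite{Kari}.

The proof imitates a filter and a smoother for a hidden Markov chain, with linear disjointness in place of conditional independence. If one more past observation adds nothing to what is known about the present state, then no earlier observation adds anything. This stopping rule can be tested with one shift fewer. Treating linear disjointness as independence, and fields of definition as canonical bases, comes from stability theory; see \cite{OPPSmodel} for its use in identifiability. Slicing $\Z^r$ into layers is familiar from group shifts \cite{KS}, for which decidability results are also known \cite{BK}.

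\section{Main results}

\subsection{Preliminaries and setup}
A letter with a bar denotes a finite tuple. For a field $F$, $\overline F$ is its algebraic closure, and juxtaposition of fields denotes their compositum.
\begin{enumerate}
\item Let $\Z^r$ act on a field of characteristic zero by automorphisms $\sigma^v$. We write $a[v]=\sigma^va$, and $\langle\bar a\rangle$ for the subfield generated over $\Q$ by all the $a_i[v]$.

\item A \emph{rational $\Z^r$-field} is a field $\Q(\bar c)(z_i[v]\mid 1\leqslant i\leqslant p,\ v\in\Z^r)$ in independent indeterminates, where the action fixes $\bar c$ and translates the indices $v$.

\item Every ideal in a polynomial ring over a field $B$ has a smallest \emph{field of definition}, that is, a smallest subfield of $B$ over which it is generated. For subfields $A,B$ of a common field, $\Def(A/B)$ denotes the field of definition of the ideal of relations over $B$ among a family of generators of $A$. It does not depend on the family (see Section~\ref{sec:ld}).

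\item For a model~\eqref{eq:model} with $n$ states, let $K=\Q(\bar\alpha)$, and let
\[
L=K\big(\bar x[v],\ \bar u^{(j)}[v]\mid v\in\Z^r,\ j\geqslant0\big)
\]
be a field of rational functions in independent indeterminates. It carries the shifts $\sigma^v$ and a derivation commuting with them, given by $\bar\alpha'=0$, $\bar x[v]'=\sigma^v\bar f$, and $\bar u^{(j)}[v]'=\bar u^{(j+1)}[v]$. We put $\bar y=\bar g\in L$. This is the \emph{generic formal solution}.

\item The \emph{signals} are the members of the indexed family $\bw$ of all $y_i^{(j)}[v]$ and $u_i^{(j)}[v]$. We call $j$ the order and $v$ the shift of a signal. Let $\bW$ be a matching family of variables, $J\subset K[\bW]$ the ideal of relations among the signals, and $O=\Q(\bw)\subset L$. The elements of $J$ are the \emph{IO-equations}.
\end{enumerate}

\begin{definition}
The field of definition $k=\Def(O/K)$ of $J$ is the field of \emph{globally IO-identifiable functions}. An element algebraic over $k$ is \emph{locally IO-identifiable}. An element of $L$ is \emph{globally observable} if it belongs to $O$.
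\end{definition}

These are the direct analogues of the definitions in \cite{OPPS,DPR}. To compare different delays, we write the equations on the real time axis.

\begin{definition}
A pair $(\bar\alpha^*,\bar\tau^*)$ is \emph{generic} if the complex numbers $\alpha_i^*$ are algebraically independent over $\Q$ and the positive numbers $\tau_i^*$ are linearly independent over $\Q$. Take variables $Y_i^{(j)}(t),U_i^{(j)}(t)$ for all $t\in\R$. In the polynomial ring over $\C$ in these variables, let $J(\bar\alpha^*,\bar\tau^*)$ be the ideal generated by the images of $J$ under the substitutions
\[
\bar\alpha\mapsto\bar\alpha^*,\qquad W[v]\mapsto W(t-v\cdot\bar\tau^*),\qquad t\in\R.
\]
Two generic pairs are \emph{IO-equivalent} if these ideals coincide.
\end{definition}

\subsection{Statement of the main results}
The input of the algorithms in Theorems~\ref{thm:ident}--\ref{thm:delays} consists of $\mathcal V$, $\bar f$, and $\bar g$.

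\begin{theorem}\label{thm:ident}
For every model~\eqref{eq:model}, $k=O\cap K$. There is an algorithm that computes generators of $k$ and decides whether a given $h\in L$ is globally observable. It expresses each of these generators, and each globally observable $h$, as a rational function over $\Q$ of finitely many signals.
\end{theorem}

\begin{theorem}\label{thm:spec}
For every model~\eqref{eq:model}, one can compute a tuple $\widetilde\alpha$ with entries in $\overline k$ such that $\Sigma(\widetilde\alpha)$ is defined and has the same IO-equations as $\Sigma(\bar\alpha)$. That is, its ideal of IO-equations over $\overline k$ is generated by $J\cap k[\bW]$.

If the states $\bar x$ are algebraic over $KO$, then $\widetilde\alpha$ can be chosen so that the field of the generic formal solution of $\Sigma(\widetilde\alpha)$ embeds into $\overline L$ as a differential field, with each signal sent to the corresponding signal.
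\end{theorem}

In the second part, the new states become algebraic functions of the old variables. We do not claim that the branches chosen at different shifts agree (see Section~\ref{sec:branch}).

\begin{theorem}\label{thm:delays}
For every model~\eqref{eq:model}, one can compute a subgroup $\Lambda\subset\Z^r$ and a finite group $G\subset\Aut(\Lambda)\times\Aut(k)$ with the following properties.
\begin{enumerate}[(a)]
\item $J$ is generated by the shifts of those IO-equations that involve only signals with shifts in $\Lambda$.
\item Generic pairs $(\bar\alpha^*,\bar\tau^*)$ and $(\bar\alpha^\dagger,\bar\tau^\dagger)$ are IO-equivalent if and only if there is $(\gamma,\phi)\in G$ such that
\[
\lambda\cdot\bar\tau^\dagger=\gamma(\lambda)\cdot\bar\tau^*\ \text{ for all }\lambda\in\Lambda,\qquad
\beta(\bar\alpha^\dagger)=(\phi\beta)(\bar\alpha^*)\ \text{ for all }\beta\in k.
\]
\end{enumerate}
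\end{theorem}

\begin{remark}[Specializing the delays]\label{rem:delays}
Choose $r-\operatorname{rank}\Lambda$ coordinate vectors that span $\Q^r$ together with $\Lambda$. Fix the corresponding delays at known values, and adjust the others so that the numbers $\lambda\cdot\bar\tau$, $\lambda\in\Lambda$, do not change. As long as the new delays are positive and independent over $\Q$, part~(a) shows that the IO-equations stay the same. Together with Theorem~\ref{thm:spec} and part~(b), this gives a model of the original shape in which these equations determine all unknown parameters and delays up to finitely many generic choices.
\end{remark}

\begin{theorem}\label{thm:fields}
There is an algorithm that, given $r\geqslant0$ and tuples $\bar a,\bar b$ in a rational $\Z^r$-field,
\begin{enumerate}[(a)]
\item decides whether $\langle\bar a\rangle\subset\langle\bar b\rangle$;
\item computes a tuple $\bar e$ with $\Def(\langle\bar a\rangle/\langle\bar b\rangle)=\langle\bar e\rangle$;
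\item for tuples of equal length, decides whether the families $(\bar a[v])_v$ and $(\bar b[v])_v$ satisfy the same polynomial relations over $\Q$.
\end{enumerate}
\end{theorem}

\subsection{On formal and real solutions}\label{sec:real}
An identity in $L$ holds along a real solution at all sufficiently late times at which its denominators do not vanish. The next statement gives a condition under which they do not vanish.

Fix a generic pair with real $\bar\alpha^*$. Suppose that the model has a real steady state, that is, constant $\bar x,\bar u$ at which $\bar f,\bar g$ are defined and $\bar f=0$. Write the linearization there as $\xi'=\sum_v(\mathsf A_v\xi[v]+\mathsf B_v\eta[v])$, and put $\mathsf A(z)=\sum_v\mathsf A_vz^v$ and $\mathsf B(z)=\sum_v\mathsf B_vz^v$. With $\tau_{\max}=\max_{v\in\mathcal V}v\cdot\bar\tau$, an \emph{experiment} consists of an initial history in $C([-\tau_{\max},0])$ and an input in $C^j([-\tau_{\max},T])$.

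\begin{proposition}\label{prop:real}
Assume that
\begin{equation}\label{eq:rank}
\operatorname{rank}_{\C(z_1,\ldots,z_r)}\big(\,sI-\mathsf A(z)\ \big|\ \mathsf B(z)\,\big)=n\quad\text{for every }s\in\C.
\end{equation}
Let $0\ne h\in L$ involve input derivatives of order at most $j$. Let $t$ be such that $t-v\cdot\bar\tau\in(0,T]$ for all shifts $v$ occurring in $h$. Then the value of $h$ at time $t$ is defined and nonzero for an open dense set of experiments in a neighborhood of the steady state.
\end{proposition}

Thus, under~\eqref{eq:rank}, the formulas of Theorem~\ref{thm:ident} recover the IO-identifiable functions from a single sufficiently long generic experiment near the steady state. Conversely, a rational recovery formula over $\Q$ that is valid for all such experiments is an identity in $L$, so the algorithm misses no such formula. Condition~\eqref{eq:rank} does not require inputs. For Hutchinson's equation $x'=ax(1-x[1]/b)$ at $x=b$, the matrix is $s+az$.

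\begin{example}[Limits of the algebraic notion]
For $x'=ax$, condition~\eqref{eq:rank} fails at $s=a$. Real solutions satisfy $x=e^{a\tau}x[1]$, and the formal solution does not.

For $x'=u$, $y=x-x[1]+\alpha$, the condition holds. The $y[v]$ are algebraically independent over $K$ and the inputs, and $y'=u-u[1]$, so $k=\Q$. Hence no rational formula in the signals gives $\alpha$, although $\alpha=y(t)-\int_{t-\tau}^tu$.
\end{example}

\section{Constructive proofs and efficiency}

\subsection{Linear disjointness}\label{sec:ld}
For subfields of a common field, we write $A\perp_CB$ if $AC$ and $BC$ are linearly disjoint over $C$. This relation is symmetric in $A$ and $B$, passes to subfields and to increasing unions of $A$ and $B$, and implies $AC\cap BC=C$. It satisfies the \emph{chain rule} \cite[Ch.~VIII, \S3]{LangA}:
\begin{equation}\label{eq:chain}
A\perp_CBD\iff A\perp_CB\ \text{ and }\ A\perp_{CB}D.
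\end{equation}
In particular, $A\perp_CB$ remains true when a subfield of $A$ or of $B$ is adjoined to the base $C$. We will use this without comment.

For $C\subset B$, we have $A\perp_CB$ if and only if $\Def(A/B)\subset C$. Also, an automorphism of the coefficient field preserves an ideal if and only if it fixes its field of definition pointwise \cite[Ch.~III, \S2]{LangG}. The first fact and~\eqref{eq:chain} show that $\Def(A/B)$ increases with $A$, and that $\Def(A/B)=\Def(A/C)$ whenever $C\subset B$ and $A\perp_CB$.

The following lemma is a form of the basis theorem of difference algebra (cf.~\cite{Levin}). It gives no way to find the tuple in its conclusion.

\begin{lemma}\label{lem:basis}
Let $\Z^r$, $r\geqslant0$, act on a field, let $A=\langle\bar a\rangle$, and let $B$ be any stable subfield. Then $A\perp_{\langle\bar e\rangle}B$ for some finite tuple $\bar e$ in $B$.
\end{lemma}

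\begin{proof}
Order the elements $a_i[v]$, $v\in\N^r$, by total degree of $v$, then lexicographically in $v$, then by $i$. For a stable subfield $C\subset B$, let $d_C(i,v)\in\N\cup\{\infty\}$ be the degree of $a_i[v]$ over the field generated by $C$ and the preceding elements. Translations preserve the order, so $d_C(i,v+v')\leqslant d_C(i,v)$ for $v'\in\N^r$.

By Dickson's lemma, for each $i$ the set of points $(v,d_B(i,v))\in\N^{r+1}$ with $d_B(i,v)<\infty$ has finitely many minimal elements. Let $\bar e$ consist of the elements of $B$ needed to write the corresponding minimal polynomials, and put $C=\langle\bar e\rangle$. If $(v_0,d_B(i,v_0))$ is a minimal element below $(v,d_B(i,v))$, then
\[
d_B(i,v)\leqslant d_C(i,v)\leqslant d_C(i,v_0)=d_B(i,v_0)\leqslant d_B(i,v).
\]
Hence $d_C=d_B$ everywhere. Adjoining the elements one at a time and using~\eqref{eq:chain}, we obtain $\Q(\bar a[v]\mid v\in\N^r)\perp_CB$. Finally, $A$ is an increasing union of shifts of this field.
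\end{proof}

\begin{lemma}\label{lem:fixed}
Let $\Lambda\ne0$ be a subgroup of $\Z^r$, and let $B\subset L$ be a $\Lambda$-stable subfield. Then $\Def(B/K)=B\cap K$, and this is the field of $\Lambda$-fixed elements of $B$.
\end{lemma}

\begin{proof}
An element of $L\setminus K$ depends on a finite nonempty set of the indeterminates, so it is not $\Lambda$-fixed. The ideal of relations of $\bar\alpha$ over $B$ is $\Lambda$-stable. Its field of definition is therefore fixed pointwise and lies in $B\cap K$. Thus $K\perp_{B\cap K}B$, and $\Def(B/K)\subset B\cap K$ by symmetry. Conversely, $B\perp_CK$ implies $B\cap K\subset C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fields}}
We prove (a) and (b) together by induction on $r$.

The case $r=0$ is classical \cite{MQS}. Elimination gives the ideal of relations of $(\bar a,\bar b)$ over $\Q$. Substituting $\bar b$ gives generators of the ideal of $\bar a$ over $\Q(\bar b)$, and the coefficients of its reduced Gr\"obner basis generate the field of definition. An element lies in $\Q(\bar b)$ if and only if its ideal contains a polynomial of degree one.

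Now let $r\geqslant1$. Write $\Z^r=\Z^{r-1}\times\Z$, and let $\theta$ be the last shift. The $i$-th \emph{layer} consists of the indeterminates $z_l[v]$ with $v_r=i$. A \emph{block} is a subfield generated by the $\Z^{r-1}$-orbits of finitely many elements. Finitely many blocks always lie in a common rational $\Z^{r-1}$-field. So, by the induction hypothesis, we can compute $\Def(X/Y)$ and test $X\subset Y$ for blocks. We can also test $X\perp_ZY$ for blocks, since it is equivalent to $\Def(X/YZ)\subset Z$.

Put $A=\langle\bar a\rangle$ and $B=\langle\bar b\rangle$. After a shift, $\bar a$ and $\bar b$ involve only layers $0,\ldots,d$ for some $d\geqslant1$. Let $A_i$ and $B_i$ be the blocks generated by $\theta^i\bar a$ and $\theta^i\bar b$. We use notation such as $B_{[p,q]}$ and $B_{<p}$ for their composita. Define three fields, each generated by $\bar c$ and the indicated layers:
\[
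S_i:\ \text{layers }i,\ldots,i+d-1;\qquad P_i:\ \text{layers}\leqslant i+d-1;\qquad F_i:\ \text{layers}\geqslant i.
\]
Then $S_i$ is a block. We have $A_j,B_j\subset P_i$ for $j<i$, and $A_j,B_j\subset F_i$ for $j\geqslant i$. Moreover, $P_i\perp_{S_i}F_i$, because these fields are obtained from $S_i$ by adjoining disjoint sets of indeterminates.

If $X,Y\subset P_i$ and $Z\subset F_i$, it follows that $F_i\perp_{S_iXZ}Y$. By~\eqref{eq:chain}, for such $X,Y,Z$,
\begin{equation}\label{eq:cut}
S_i\perp_{XZ}Y\ \Longrightarrow\ F_i\perp_{XZ}Y.
\end{equation}
The same holds with $P_i$ and $F_i$ interchanged.

\medskip\noindent\textbf{Step 1 (stopping rule).}
Test $N=1,2,\ldots$ until
\begin{equation}\label{eq:stop}
S_0\perp_{B_{[-N,-1]}}B_{-N-1}\qquad\text{and}\qquad S_0\perp_{B_{[0,N-1]}}B_N.
\end{equation}
These are statements about blocks. The search terminates: Lemma~\ref{lem:basis} for $\Z^{r-1}$ gives $S_0\perp_{B_{[-N,-1]}}B_{<0}$ and $S_0\perp_{B_{[0,N-1]}}B_{\geqslant0}$ for all large $N$. We claim that \emph{any} $N$ satisfying~\eqref{eq:stop} satisfies
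\begin{equation}\label{eq:filter}
F_0\perp_{B_{[-N,-1]}}B_{<0}\qquad\text{and}\qquad P_0\perp_{B_{[0,N-1]}}B_{\geqslant0}.
\end{equation}
By~\eqref{eq:cut}, $F_0\perp_{B_{[-N,-1]}}B_{-N-1}$. Applying $\theta^{-i}$ with $i\geqslant0$ gives
\[
F_{-i}\perp_{B_{[-N-i,-i-1]}}B_{-N-i-1}.
\]
Since $F_{-i}$ contains $F_0$ and $B_{[-i,-1]}$, we get $F_0\perp_{B_{[-N-i,-1]}}B_{-N-i-1}$. Combining these statements for $i=0,1,\ldots$ by~\eqref{eq:chain} proves the first half of~\eqref{eq:filter}. The second half follows in the same way, using $\theta^i$ and $P_i\supset P_0B_{[0,i-1]}$.

\medskip\noindent\textbf{Step 2 (computing over $B$).}
Given a block $X$, choose $p\leqslant q$ with $X\subset F_p\cap P_q$, and put $B^X=B_{[p-N,\,q+N-1]}$. Shift the first half of~\eqref{eq:filter} by $\theta^p$ and use $XB_{\geqslant p}\subset F_p$. Shift the second half by $\theta^q$ and use $XB_{[p-N,q-1]}\subset P_q$. We obtain
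\[
X\perp_{B_{\geqslant p-N}}B\qquad\text{and}\qquad X\perp_{B^X}B_{\geqslant p-N},
\]
and hence $X\perp_{B^X}B$. Therefore $\Def(X/B)=\Def(X/B^X)$ is computable, and $X\subset B$ if and only if $X\subset B^X$. Taking $X=A_0$ proves~(a).

We can also test $X\perp_{BZ}Y$ for blocks $X,Y,Z$. Put $D=B^{XYZ}$. From $XYZ\perp_DB$ we get $X\perp_{DZ}B$ and $X\perp_{DZY}B$. Two applications of~\eqref{eq:chain} then give
\[
X\perp_{BZ}Y\iff X\perp_{DZ}BY\iff X\perp_{DZ}Y,
\]
and the last statement involves only blocks.

\medskip\noindent\textbf{Step 3 (stopping rule over $B$).}
Using Step~2, test $m=1,2,\ldots$ until
\[
S_0\perp_{BA_{[-m,-1]}}A_{-m-1}.
\]
This terminates by Lemma~\ref{lem:basis} for $\Z^{r-1}$, applied to $S_0$ and $BA_{<0}$. Apply~\eqref{eq:cut} with $X=B_{<0}A_{[-m,-1]}$, $Y=A_{-m-1}$, and $Z=B_{\geqslant0}$. This replaces $S_0$ by $F_0$, which contains $A_{\geqslant0}$. After a shift, we have
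\begin{equation}\label{eq:markov}
A_i\perp_{BA_{[i+1,i+m]}}A_{>i}\qquad\text{for all }i\in\Z.
\end{equation}

\medskip\noindent\textbf{Step 4 (the field of definition).}
By Step~2, compute generators $\bar e$ of the block $\Def(A_{[0,m]}/B)$, and put $C=\langle\bar e\rangle$. The field $\Def(A/B)$ is $\Z^r$-stable and contains $\bar e$, so it contains $C$. To prove~(b), it remains to show that $A\perp_CB$.

By construction, $A_{[i,i+m]}\perp_CB$ for all $i$. Fix $j$. We show that $A_{[i,j]}\perp_CB$ by descending induction on $i$, starting from $i=j-m$. Let $i<j-m$. We have $A_i\perp_{CA_{[i+1,i+m]}}B$. Together with~\eqref{eq:markov} and~\eqref{eq:chain}, this gives
\[
A_i\perp_{CA_{[i+1,i+m]}}BA_{>i},\qquad\text{and therefore}\qquad A_i\perp_{CA_{[i+1,j]}}B.
\]
Since $A_{[i+1,j]}\perp_CB$, the chain rule yields $A_{[i,j]}\perp_CB$. Taking the union over all intervals proves~(b) and completes the induction on $r$.

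\medskip\noindent\textbf{Step 5 (comparing relations).}
Rename the indeterminates, including the fixed ones, so that $\bar a$ and $\bar b$ have none in common. Add a new fixed indeterminate $c$, and put $\bar h=(\bar a+\bar b,\ c(\bar a-\bar b))$. The relations among the shifts of $(\bar a,\bar b)$ over $\Q(c)$ are generated by those of $\bar a$ and those of $\bar b$. So $\bar a$ and $\bar b$ have the same relations if and only if $(\bar a,\bar b)$ and $(\bar b,\bar a)$ do.

The tuple $\bar h$ is an invertible linear transform of $(\bar a,\bar b)$ over $\Q(c)$, and replacing $c$ by $-c$ interchanges the roles of $\bar a$ and $\bar b$. The condition therefore says that $c\mapsto-c$ preserves the ideal of relations among the shifts of $\bar h$. Equivalently, $\Def(\langle\bar h\rangle/\Q(c))\subset\Q(c^2)$, which is decidable by (a) and~(b). \qed

\subsection{Proof of Theorem~\ref{thm:ident}}\label{sec:pf1}
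The equality $k=O\cap K$ is a case of Lemma~\ref{lem:fixed}. Let $O^s$ be the field generated by all the input signals and the output signals of order at most $s$.

\medskip\noindent\textbf{Step 1.}
Membership in $O^s$ is decidable. Indeed, $\bar y^{(s)}$ involves input derivatives of order at most $s$. If $h$ involves input derivatives of order at most $j$, where $j\geqslant s$, then
\begin{equation}\label{eq:trunc}
h\in O^s\iff h\in\big\langle\bar y,\ldots,\bar y^{(s)},\bar u,\ldots,\bar u^{(j)}\big\rangle,
\end{equation}
because the remaining generators of $O^s$ are indeterminates that do not occur on the right. The right-hand side is a question about a rational $\Z^r$-field, so Theorem~\ref{thm:fields}(a) applies.

\medskip\noindent\textbf{Step 2.}
By Lemma~\ref{lem:basis}, $\langle\bar\alpha,\bar x\rangle\perp_{O^s}O$ for large $s$. Since $\langle\bar\alpha,\bar x\rangle O^s=L\supset O$, this forces $O=O^s$. We can therefore test $s=0,1,\ldots$ until $\bar y^{(s+1)}$ lies in $O^s$. For this $s$, the field $O^s$ is closed under the derivation, so $O=O^s$. Step~1 now decides global observability.

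\medskip\noindent\textbf{Step 3.}
Let $B=\langle\bar y,\ldots,\bar y^{(s)},\bar u,\ldots,\bar u^{(s)}\rangle$. By~\eqref{eq:trunc} and Lemma~\ref{lem:fixed},
\[
k=O\cap K=B\cap K=\Def(B/\langle\bar\alpha\rangle).
\]
Theorem~\ref{thm:fields}(b) computes generators of this field; they generate it as a field because the shifts fix them. Once an element is known to lie in $O$, a formula for it is found by enumerating rational expressions in the signals. \qed

\subsection{Proof of Theorem~\ref{thm:spec}}\label{sec:pf2}
We follow the plan of \cite{OPPS}, where one Jacobian minor is kept nonzero. Here infinitely many minors must be kept nonzero, and a Gr\"obner basis does this.

\medskip\noindent\textbf{Step 1 (linearization).}
Let $\mathcal D=L[\partial,\sigma_1,\ldots,\sigma_r]$ be the ring of linear differential-delay operators. Buchberger's algorithm and criterion, and the elimination property, hold for submodules of free left $\mathcal D$-modules of finite rank \cite{Kredel,CS}. The ring $\mathcal D$ acts on the differentials $\Omega_{L/K}$. Let $\mathcal F$ be the free module on symbols $e_{x_i},e_{y_i},e_{u_i}$, and map them to $dx_i,dy_i,du_i$.

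The kernel $\mathcal N$ of this map is generated by the linearized equations $\partial e_{x_i}-df_i$ and $e_{y_i}-dg_i$, where $df_i$ and $dg_i$ are written in terms of the $\sigma^ve_{x_l}$ and $\sigma^ve_{u_l}$. Indeed, modulo these equations every element is an $L$-linear combination of the $\sigma^ve_{x_l}$ and $\partial^j\sigma^ve_{u_l}$, whose images are linearly independent.

Compute a monic Gr\"obner basis $\mathcal G$ of $\mathcal N$ for an order that eliminates the $e_{x_i}$. Let $\bw^+$ be the family of signals with shifts in $\N^r$. The elements of $\mathcal G$ that do not involve the $e_{x_i}$ form a Gr\"obner basis of the module $\mathcal R^+$ of linear relations among the differentials $d\bw^+$. Let $\mathcal T$ be the set of signals in $\bw^+$ that do not correspond to leading terms of elements of $\mathcal R^+$. Their differentials form a basis of the span of $d\bw^+$. By the Jacobian criterion, $\mathcal T$ is a transcendence basis of $K(\bw^+)$ over $K$.

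\medskip\noindent\textbf{Step 2 (choosing $\widetilde\alpha$).}
Let $\beta_i=p_i(\bar\alpha)$ be the generators of $k$ from Theorem~\ref{thm:ident}. Form a finite list of elements of $L$ containing $\bar f$, $\bar g$, the $p_i$, the coefficients of $\mathcal G$, and the coefficients in the identities that
\begin{itemize}
\item express $\mathcal G$ through the linearized equations and conversely;
\item reduce the S-vectors of $\mathcal G$ to zero.
\end{itemize}
Write each member of the list as a quotient of polynomials in the states and inputs with coefficients in $\Q[\bar\alpha]$. Take one nonzero coefficient of each denominator, and let $D_0$ be their product. The system
\[
p_i(\widetilde\alpha)=\beta_i\ \text{ for all }i,\qquad D_0(\widetilde\alpha)\ne0
\]
is defined over $k$ and has the solution $\bar\alpha$. By the Nullstellensatz, it has a solution $\widetilde\alpha$ in $\overline k$, which can be found by elimination.

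\medskip\noindent\textbf{Step 3 (correctness).}
Let $\widetilde L$, $\widetilde\bw$, and $\widetilde J$ be the field, signals, and ideal of $\Sigma(\widetilde\alpha)$ over $\overline k$. Let $\mathcal A\subset L$ be the local ring of fractions whose denominators do not vanish identically at $\bar\alpha=\widetilde\alpha$. It contains our list and is closed under the shifts and the derivation. Evaluation $\mathcal A\to\widetilde L$ commutes with these operators. It is the identity on $\Q[\bar\beta]$, so $k\subset\mathcal A$ and evaluation is the identity on $k$. Hence $J\cap k[\bW]\subset\widetilde J$, and there is a surjection
\begin{equation}\label{eq:surj}
\overline k\otimes_kk[\bw^+]\longrightarrow\overline k[\widetilde\bw^+].
\end{equation}
Since $J$ is defined over $k$, we have $K\otimes_kk[\bw^+]=K[\bw^+]$. Since $L/K$ is purely transcendental, $\overline K\otimes_KK[\bw^+]$ is a domain. So the source of~\eqref{eq:surj} is a domain, and it is algebraic over $\overline k[\mathcal T]$.

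The identities in our list specialize. By Buchberger's criterion, the image of $\mathcal G$ is a monic Gr\"obner basis for the specialized model, with the same leading terms. By Step~1 for that model, the image of $\mathcal T$ is algebraically independent over $\overline k$. A nonzero ideal of the source of~\eqref{eq:surj} would contain a nonzero element of $\overline k[\mathcal T]$, so~\eqref{eq:surj} is injective. Every finite set of signals can be shifted into $\bw^+$. Hence $\widetilde J$ is generated by $J\cap k[\bW]$.

\medskip\noindent\textbf{Step 4 (the states).}
If $\bar x$ is algebraic over $KO$, then each $dx_i$ is an $L$-linear combination of differentials of signals. Add the coefficients of these combinations to the list in Step~2. The combinations then specialize, so $\widetilde L$ is algebraic over $k(\widetilde\bw)$. By Step~3, $k(\widetilde\bw)$ and $k(\bw)$ are isomorphic as differential fields. Extend this isomorphism to an embedding $\widetilde L\to\overline L$. It respects the derivation, because derivations extend uniquely to algebraic extensions. \qed

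\subsection{Proof of Theorem~\ref{thm:delays}}
A \emph{circuit} is a minimal set of signals that is algebraically dependent over $K$. Let $\Lambda$ be the group generated by the differences of the shifts of signals that lie in a common circuit. Reading identifiable combinations of delays from linearized IO-equations, as in Step~1 below, is an idea of \cite{AW09}.

\medskip\noindent\textbf{Step 1 (computing $\Lambda$).}
Let $\mathcal R$ be the space of all $L$-linear relations among the differentials of signals. Circuits are the minimal supports of its nonzero elements. Write each generator of $\mathcal R^+$ from Section~\ref{sec:pf2} as a sum of relations supported on circuits. Let $\Lambda'\subset\Lambda$ be generated by the differences of shifts in these finitely many circuits.

The images of these circuit relations under all $\partial^j\sigma^v$, $v\in\Z^r$, span $\mathcal R$, and each image is supported on one coset of $\Lambda'$. So $\mathcal R$ is the direct sum of its parts supported on the cosets of $\Lambda'$. Every circuit therefore lies in one coset, and $\Lambda=\Lambda'$.

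\medskip\noindent\textbf{Step 2 (part (a)).}
The fields generated over $K$ by the signals in the different cosets of $\Lambda$ are algebraically independent over $K$, since no circuit meets two cosets. As subfields of $L$, they are regular extensions of $K$, so they are linearly disjoint \cite[Ch.~VIII, \S4]{LangA}. Thus $K[\bw]$ is the tensor product of the corresponding rings, which proves~(a).

Let $\bw_\Lambda$ be the family of signals with shifts in $\Lambda$. Put $O_\Lambda=\Q(\bw_\Lambda)$ and $J_\Lambda=J\cap k[\bW_\Lambda]$. By~(a), $\Def(O_\Lambda/K)=k$. So $k$ is the smallest field of definition of $J_\Lambda$, and the shifts of $J_\Lambda$ generate $J\cap k[\bW]$.

\medskip\noindent\textbf{Step 3 (part (b)).}
Let $(\gamma,\phi)\in\Aut(\Lambda)\times\Aut(k)$ act on $k[\bW_\Lambda]$ by $\phi$ on coefficients and by $W[\lambda]\mapsto W[\gamma\lambda]$ on variables. Define $G$ as the stabilizer of $J_\Lambda$.

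For a generic pair, let $\varepsilon^*\colon k\to\C$ be evaluation at $\bar\alpha^*$. The quotient by $J(\bar\alpha^*,\bar\tau^*)$ is a tensor product of copies of the domain $\C[\bW_\Lambda]/(\varepsilon^*J_\Lambda)$, one for each coset of $\Lambda\cdot\bar\tau^*$ in $\R$. Its circuits are those of the factors. Hence the ideal determines the group $\Lambda\cdot\bar\tau^*$.

If two generic pairs are IO-equivalent, there is therefore $\gamma\in\Aut(\Lambda)$ with $\lambda\cdot\bar\tau^\dagger=\gamma(\lambda)\cdot\bar\tau^*$. Given such a $\gamma$, IO-equivalence amounts to the equality
\[
\gamma(\varepsilon^\dagger J_\Lambda)=(\varepsilon^*J_\Lambda)\quad\text{in }\C[\bW_\Lambda].
\]
Comparing fields of definition, we see that this equality forces $\varepsilon^\dagger(k)=\varepsilon^*(k)$. Then $\varepsilon^\dagger=\varepsilon^*\phi$ for some $\phi\in\Aut(k)$, and the equality says exactly that $(\gamma,\phi)\in G$. This proves both directions of~(b).

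\medskip\noindent\textbf{Step 4 ($G$ is finite).}
If $(1,\phi)\in G$, then $\phi$ fixes the field of definition $k$ pointwise. So an element of $G$ is determined by $\gamma$. In particular, $G$ is trivial if $\Lambda=0$, and we assume from now on that $\Lambda\ne0$.

Let $\nu$ bound the sizes of the circuits found in Step~1 and the orders of their signals. Choose $\rho$ so that the signals of order at most $\nu$ and shift $0$ involve only indeterminates with shifts in $[0,\rho]^r$. A circuit cannot be split into two nonempty parts with no state or input indeterminate in common: both parts would be independent, and so would their union. Hence, in a circuit whose size and orders are at most $\nu$, all differences of shifts lie in $[-\nu\rho,\nu\rho]^r$.

Shift the circuits from Step~1 into $\Lambda$. An element of $G$ maps them to circuits with the same sizes and orders. So $\gamma$ sends a known generating set of $\Lambda$ into this box, and we obtain a finite computable list of candidates for $\gamma$.

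\medskip\noindent\textbf{Step 5 (testing a candidate).}
By Lemma~\ref{lem:fixed}, $k$ is the field of $\Lambda$-fixed elements of $O_\Lambda$. A candidate $\gamma$ occurs in $G$ if and only if the substitution $w[\lambda]\mapsto w[\gamma\lambda]$ extends to an automorphism $\Phi$ of $O_\Lambda$. Indeed, such a $\Phi$ satisfies $\Phi\sigma^\lambda=\sigma^{\gamma\lambda}\Phi$, so it preserves $k$, and we can take $\phi=\Phi|_k$. The converse is immediate.

Let $O_\Lambda^s$ be generated by the input signals in $\bw_\Lambda$ and the output signals in $\bw_\Lambda$ of order at most $s$. By enumeration, express the generators of $k$ through $\bw_\Lambda$. Then choose $s$ with $k\subset O_\Lambda^s$ and $O=O^s$ (Section~\ref{sec:pf1}). Let $E$ be the field generated by the signals with shifts outside $\Lambda$. Step~2 gives $O_\Lambda\perp_kE$, and $O_\Lambda\subset O^s\subset O_\Lambda^sE$. Hence $O_\Lambda=O_\Lambda^s$.

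Put $\bar b=(\bar y^{(j)},\bar u^{(j)})_{j\leqslant s+1}$. We claim that $\Phi$ exists if and only if $(\bar b[\lambda])_{\lambda\in\Lambda}$ and $(\bar b[\gamma\lambda])_{\lambda\in\Lambda}$ satisfy the same relations over $\Q$. Necessity is clear. Conversely, equality of the relations gives an automorphism of the field generated by the $\bar b[\lambda]$. We extend it to $O_\Lambda$ by the required substitution on the indeterminates $u_i^{(j)}[\lambda]$, $j>s+1$. The extension commutes with the derivation on the generators of $O_\Lambda^s$, hence everywhere. So it acts as required on signals of all orders.

Finally, $\bar b$ lies in a field generated by $K$ and finitely many $\Lambda$-orbits of indeterminates. This is a rational $\Lambda$-field both for the given action and for the action twisted by $\gamma$. Theorem~\ref{thm:fields}(c), applied to disjoint copies of these two fields, decides the condition. When it holds, we find $\phi$ by substituting into the formulas for the generators of $k$. \qed

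\subsection{Proof of Proposition~\ref{prop:real}}
For experiments near the steady state, the solution exists on $[0,T]$ and is a $C^1$ function of the experiment \cite{HVL}. Let $t_1,\ldots,t_p\in(0,T]$ be distinct. We show that the map sending an experiment to $(\bar x(t_i),\bar u(t_i),\ldots,\bar u^{(j)}(t_i))_i$ has surjective differential at the steady state. It is then an open map on a neighborhood. This suffices, because $h$ at $\bar\alpha^*$ is a nonzero rational function of such values.

Suppose that a nontrivial linear relation among these values holds for all solutions $(\xi,\eta)$ of the linearization. The derivatives of $\eta$ at the $t_i$ can be prescribed while $\eta$ is arbitrarily small in $L^1$, and then so is its effect on $\xi$. So the relation has the form $\sum_ic_i\xi(t_i)=0$ with row vectors $c_i$, and we may assume $c_1\ne0$.

Let $X(t)$ be the fundamental matrix, with $X(0)=I$ and $X(t)=0$ for $t<0$. Put $q(t)=\sum_ic_iX(t_i-t)$ for $t\geqslant0$, and $q(t)=0$ for $t<0$. Variation of constants gives
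\[
\sum_ic_i\xi(t_i)=q(0)\xi(0)+\int_{-\tau_{\max}}^0\sum_vq(t+v\cdot\bar\tau)\mathsf A_v\,\xi(t)\,dt+\int_{-\tau_{\max}}^T\sum_vq(t+v\cdot\bar\tau)\mathsf B_v\,\eta(t)\,dt.
\]
This vanishes for every history and input, so both kernels vanish on their intervals. Combining this with the adjoint equation that $q$ satisfies for $t>0$, we obtain, for all but finitely many $t\in\R$,
\begin{equation}\label{eq:adj}
-q'(t)=\sum_vq(t+v\cdot\bar\tau)\mathsf A_v,\qquad\sum_vq(t+v\cdot\bar\tau)\mathsf B_v=0.
\end{equation}

The function $q$ has compact support and, by the method of steps, consists of finitely many exponential-polynomial pieces. For $a\in\R$, let $\delta_a(\epsilon)$ be the piece to the right of $a$ minus the piece to the left of $a$, both evaluated at $a+\epsilon$. Only finitely many $\delta_a$ are nonzero, and $\delta_{t_1}(0)=-c_1$. Put $Q(\epsilon)=\sum_{v\in\Z^r}\delta_{t_1-v\cdot\bar\tau}(\epsilon)z^v$. Taking the same differences in~\eqref{eq:adj} gives
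\[
-Q'=Q\,\mathsf A(z),\qquad Q\,\mathsf B(z)=0.
\]
The $\C$-span of the values of $Q$ is thus a nonzero finite-dimensional space that is preserved by right multiplication by $\mathsf A(z)$ and annihilated by $\mathsf B(z)$. An eigenvector in this space is a nonzero left null vector of the matrix in~\eqref{eq:rank} for some $s\in\C$, a contradiction. \qed

\subsection{Efficiency}
The algorithms use finitely many Gr\"obner basis computations and searches that are proved to terminate. Termination rests on Dickson's lemma, and we claim no complexity bound. We have not implemented the algorithms; the examples below are worked by hand. Section~\ref{sec:stop} shows that the number of shifts needed for global observability cannot be bounded in terms of $\mathcal V$ and the number of variables alone.

\section{Examples}

\subsection{Ranks do not tell when to stop}\label{sec:stop}
Consider
\[
x'=ux,\qquad y_1=x^2,\qquad y_2=\alpha\,x\,x[1],\qquad y_3=x\,x[3].
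\]
The $y_1[v]$ and the input signals are algebraically independent over $K$. The equations
\[
y_1'=2uy_1,\qquad y_2^2=\alpha^2y_1\,y_1[1],\qquad y_3^2=y_1\,y_1[3],
\]
with their shifts and derivatives, make every other signal algebraic over these. No further IO-equation can change any rank, and only $\alpha^2$ has appeared. Nevertheless $k=\Q(\alpha)$, because
\[
y_2\,y_2[1]\,y_2[2]=\alpha^3\,y_3\,y_1[1]\,y_1[2].
\]

Next, for $N\geqslant1$, consider the model with $\mathcal V=\{0,1\}$ given by
\[
x'=ux,\qquad y_1=x^{2^N},\qquad y_2=x/x[1]^2.
\]
The output $y_1$ alone determines $x$ up to finitely many values. The state is also globally observable:
\[
x=y_1[N]\prod_{i=0}^{N-1}y_2[i]^{2^i}.
\]
However, over $\C$, the substitution $x[i]\mapsto\exp(\pi\sqrt{-1}/2^i)\,x[i]$ commutes with the derivation, fixes every signal with shift less than $N$, and sends $x$ to $-x$. So every formula for $x$ must reach at least $N$ delays into the past. Both models satisfy~\eqref{eq:rank} at $x=1$, $u=0$.

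\subsection{Gene expression with two delays}
Consider the autoinhibition model of \cite{Lewis}, with the protein measured:
\[
\begin{cases}
x_1'=\dfrac{a}{1+c\,x_2(t-\tau_1)^2}-\mu_1x_1,\\[6pt]
x_2'=b\,x_1(t-\tau_2)-\mu_2x_2,\\
y=x_2.
\end{cases}
\]
The signals $y[v],y'[v]$ are algebraically independent over $K$. All the others are obtained from them by shifting and differentiating
\[
y''+(\mu_1+\mu_2)y'+\mu_1\mu_2y=\frac{ab}{1+c\,y(t-\tau_1-\tau_2)^2}.
\]
Hence $k=\Q(ab,\,c,\,\mu_1+\mu_2,\,\mu_1\mu_2)$ and $\Lambda=\Z\cdot(1,1)$. The map $\gamma=-1$ sends the circuit $\{y'',y',y,y[(1,1)]\}$ to an independent set, so $G$ is trivial. Thus the total delay $\tau_1+\tau_2$ is determined uniquely, while the individual delays are not. A locally IO-identifiable specialization replaces $(a,b)$ by $(ab,1)$ and, as in Remark~\ref{rem:delays}, replaces $(\tau_1,\tau_2)$ by $(\tau_1+\tau_2-\tau_0,\tau_0)$ for a known small $\tau_0>0$.

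\subsection{A nontrivial group $G$}
For $x'=a\,x(t-\tau_1)+b\,x(t-\tau_2)$ with $y=x$, we have $k=\Q(a,b)$ and $\Lambda=\Z^2$. The only circuit consisting of $y'$ and signals of order zero is $\{y',y[(1,0)],y[(0,1)]\}$. So $\gamma$ must permute the two coordinate vectors, and $G$ has order two. Its generator exchanges $(a,\tau_1)$ with $(b,\tau_2)$. Here $a$ is globally IO-identifiable when the delays are known, and only locally so when they are unknown.

\subsection{Branches of the state transformation}\label{sec:branch}
For $x'=\alpha\,x[1]$ with $y=x^2$, the substitution $\alpha\mapsto-\alpha$, $x[i]\mapsto(-1)^ix[i]$ commutes with the derivation and fixes all signals. So $\Sigma(-\alpha)$ has the same IO-equations as $\Sigma(\alpha)$. Any embedding as in Theorem~\ref{thm:spec} sends the new state at shift $i$ to $\pm x[i]$, and the differential equation forces the signs to alternate. Thus, for a given specialization, it may be impossible to use the same branch at all shifts.

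\section{Conclusions}
For rational models with finitely many constant delays, global IO-identifiability and algebraic observability are decidable, locally IO-identifiable specializations can be computed, and the ambiguity among generic unknown delays is described by a lattice and a finite group. It remains to find complexity bounds, to treat recovery formulas that involve integrals of the data, and to handle neutral, distributed, and state-dependent delays.

\end{document}
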